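# Inferring Conservation Laws for All Compact Symmetry Groups: Reliability and Exact Mind Change Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schulte showed that additive conservation laws for $n$ particles can be reliably inferred from observed reactions, with at most $n$ mind changes if no particles are hidden. I extend his analysis to the selection rules of an unknown compact symmetry group, where each particle type carries an irreducible representation. If every allowed decay and collision is eventually observed, a computable method converges to an empirically adequate group. Its ordinal mind change bound is $\omega^{n+1}+\omega^n+\cdots+\omega^2$, and no reliable method has a smaller one. If reactions may have any number of reagents, the optimal bound is $\omega^{n+1}\cdot n$. Among reliable methods whose conjectures fit the evidence and are kept until refuted, exactly one is fastest.

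Hidden particles, admitted on both sides of a reaction, add no expressive power to these theories. If background knowledge excludes an arbitrary set of reactions, reliable inference remains possible given a bound on the dimensions of the representations, and can fail without one.

## 1 Induction and Symmetry

Whether experience can settle a question depends on what the inquirer assumes. Schulte ([2000]) gave an instructive example from particle physics. Without assumptions, no method is sure to discover which reactions are possible, even in the limit. Suppose, however, that the possible reactions among $n$ particles are those that conserve certain additive quantum numbers. Then a method succeeds with at most $n$ mind changes. He further argued that speed and stability single out the method of closest fit, and showed that the closest fit may require hidden particles.

Later work computed additive laws from actual data (Schulte and Drew [2006]), developed a general theory of mind change optimality (Luo and Schulte [2006]), and found hidden particles in polynomial time using the Smith normal form (Schulte [2009]). The conservation laws in this work are additive. Physicists, however, regard an additive law as the simplest consequence of a symmetry, and many of their symmetries are not commutative. Does the guarantee of success survive if the inquirer assumes only that *some* compact symmetry group governs the reactions?

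I show that it does, provided that all allowed decays and collisions appear in the evidence. The inquirer needs no bound on the group or on its representations. The main result, Theorem 3, determines exactly what the weaker assumption costs in mind changes and identifies the optimal method. Proposition 2 extends the result to hidden particles, and Theorem 5 treats arbitrary background knowledge. To my knowledge, the inference problem for non-additive selection rules has not been analyzed before.

## 2 Non-Additive Conservation Principles in Particle Physics

Isospin is a familiar non-additive principle. The nucleon $\mathrm N$, the pion $\pi$ and the deuteron $\mathrm d$ carry representations of $SU(2)$ of dimensions 2, 3 and 1. Isospin conservation allows
$$\mathrm N+\mathrm N\to \mathrm N+\mathrm N+\pi$$
and forbids
$$\mathrm d+\mathrm d\to \mathrm d+\mathrm d+\pi .$$
The net effect of each reaction is one more pion. So no additive theory distinguishes them, with or without hidden particles. We can no longer cancel a particle that appears on both sides of the arrow, and cancellation is what reduced the additive problem to linear algebra.

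Let $p_1,\dots,p_n$ be the observable particle types, with $n\ge1$. I identify them with the unit vectors of $\mathbb N^n$. A **process** $r=(a\to b)$ is a pair of vectors in $\mathbb N^n$, which count the reagents and the products. Processes are added componentwise. The **net vector** of $a\to b$ is $b-a$.

A **symmetry theory** consists of a compact group $G$ and continuous irreducible complex representations $V_1,\dots,V_n$ of $G$, called its **multiplets**. Write
$$V^a=V_1^{\otimes a_1}\otimes\cdots\otimes V_n^{\otimes a_n},\qquad H(a\to b)=\operatorname{Hom}(V^a,V^b).$$
The theory **allows** $r$ if $H(r)$ contains a nonzero vector fixed by $G$. Note that $H(r+r')\cong H(r)\otimes H(r')$.

Additive theories are the case in which $G$ is a torus. The definition also covers multiplicative quantum numbers, finite non-abelian symmetries, isospin, and combinations of these. The model treats a whole multiplet as one particle type. Like the additive model, it leaves aside constraints from Bose and Fermi statistics.

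## 3 Theories, Evidence and Methods

For a positive integer $m$, let $K_m$ be the set of processes with between 1 and $m$ reagents. Let $K_\infty$ be the set of processes with at least one reagent. Schulte's reactions, the decays and collisions, make up $K_2$.

Until Section 7, I fix $m\in\{1,2,\dots,\infty\}$ and call the members of $K_m$ **reactions**. A **world** is the set of reactions allowed by some symmetry theory. A **stream** for a world is an infinite sequence that lists exactly its members.

A **method** responds to each finite sequence of reactions either by conjecturing a set of reactions or by suspending judgment. It is **reliable** if, on every stream for every world, it conjectures that world from some stage on. The first such stage is its **convergence time**. A **mind change** occurs when a conjecture differs from the last one made.

Following Freivalds and Smith ([1993]), I count mind changes with ordinals. A method has **mind change bound** $\alpha$ if we can attach an ordinal at most $\alpha$ to each initial segment of a stream, so that the ordinal never rises and falls at each mind change. A finite bound has its usual meaning. The bound $\omega$ means that at the first mind change we can name a finite bound on the remaining ones. I do not require the assignment of ordinals to be computable.

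## 4 Reliable Inquiry Into Symmetries Without Hidden Particles

Which unobserved reactions can be deduced from observed ones? The basic rule is that two allowed processes may be joined along a *single* particle. This is the tree-level composition familiar to physicists; see for example Kaidi *et al.* ([2024]). I need only one instance of it.

Call a process $u$ a **period** of a world $W$ if $(p_i\to p_i)+u$ belongs to $W$ for every $i$. When $m$ is finite, I also require that $u$ have no reagents. The **span** of $W$ is the rational linear span of the net vectors of its reactions.

**Proposition 1** *Let $W$ be a world.*

1. *If $r\in W$ and $u$ is a period of $W$, then $r+u\in W$.*
2. *Let $u$ be a process whose net vector lies in the span of $W$, and which has no reagents if $m$ is finite. Then some positive multiple of $u$ is a period of $W$.*
3. *There is a finite $B\subseteq W$ such that every world containing $B$ contains $W$.*
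4. *The intersection of $W$ with any world is a world.*

All proofs are in Section 9. Parts 1 and 2 take the place of closure under linear combinations. The multiple in part 2 depends on the unknown group, so the inquirer cannot calculate it in advance. But finitely many observations establish that a given process is a period, so she can wait for them.

Call a world the **closest fit** to the evidence if it contains the evidence and is contained in every world that does. Let $\delta^*$ be the method that conjectures the closest fit when there is one, and otherwise suspends judgment. By part 3, $\delta^*$ is reliable.

## 5 Reliable Inquiry Into Symmetries With Hidden Particles

A theory **with hidden particles** has finitely many further irreducible representations, one for each undetected particle type. It allows a reaction if hidden particles can be added to the two sides so as to obtain an allowed process. For a torus, this is the integer vector model in the proof of Schulte's Proposition 3.

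In that model, hidden particles strictly increase the expressive power of additive laws. Their effect is to leave only a subgroup of the torus in force, much as a continuous symmetry can leave a discrete remnant (Krauss and Wilczek [1989]). In the non-abelian case we cannot simply pass to the remaining subgroup, because the multiplets may become reducible on it. A wreath product restores irreducibility without changing the predictions.

**Proposition 2** *For every symmetry theory with hidden particles there is a symmetry theory without hidden particles that allows the same reactions.*

The new theory may have larger multiplets. Still, an inquirer who admits all compact groups is never forced by the reaction data to posit a hidden particle. The results of Sections 4 and 6 hold unchanged if she admits hidden particles anyway.

## 6 Reliable and Efficient Inquiry Into Symmetries

Call a method **steady** if each of its conjectures is a world containing the evidence, and it keeps that conjecture until a reaction outside it is observed. This is a version of Angluin's conservativeness ([1980]). It supplements Schulte's criterion, which is to minimize the worst-case number of mind changes. The methods below meet both standards. Put
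$$
\alpha(n,m)=
\begin{cases}
\omega^{n+1}+\omega^{n}+\cdots+\omega^{2}&\text{if }m\text{ is finite},\\
\omega^{n+1}\cdot n&\text{if }m=\infty .
\end{cases}
$$

**Theorem 3** *Consider symmetry theories for $n$ observable particle types, with or without hidden particles. Suppose that the evidence lists exactly the allowed members of $K_m$.*

1. *There is a computable, reliable and steady method with mind change bound $\alpha(n,m)$. It presents each conjecture as an explicit compact matrix group.*
2. *No reliable method has a smaller bound. This remains true if the method need only succeed when all multiplets have dimension at most $2^n$.*
3. *The method $\delta^*$ is reliable and steady, and has bound $\alpha(n,m)$. Compared with any other reliable and steady method, it converges at least as early on every stream and strictly earlier on some stream.*

Here methods are identified if they agree on all evidence that some world permits. For decays and collisions we obtain the following comparison.

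| Background assumption | Optimal bound |
|---|---|
| Additive laws | $n$ |
| Additive laws with hidden particles | $\omega\cdot n$ |
| Compact symmetry, with or without hidden particles | $\omega^{n+1}+\omega^n+\cdots+\omega^2$ |

The bound in the first row is Schulte's. The second is the standard ordinal length of the subgroup lattice of $\mathbb Z^n$, applied to his integral spans. The third is new.

The closest mathematical precedents are the mind change bounds of Stephan and Ventsov ([2001]) for algebraic structures, and the ordinal invariants of monomial ideals studied by Aschenbrenner and Pong ([2004]). My upper bound describes a world by finitely many monomial ideals and counts their standard pairs, in the sense of Sturmfels *et al.* ([1995]). Representation theory is needed to obtain this description and, for $m=\infty$, to reduce the exponent to $n+1$. For the lower bound I construct groups whose worlds form a chain of exactly the required length.

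For additive laws there is always a closest fit. This feature is lost in the general setting.

**Proposition 4** *Let $n\ge3$ and $m\ge2$, and let $p,q,\pi$ be distinct particle types. The evidence consisting of $p+p\to q$ and $p+p\to q+\pi$ has no closest fit. Every reliable and steady method suspends judgment on it.*

This evidence entails that $p\to p+c\pi$ is allowed for some $c>0$, but it does not entail this for any particular $c$.

## 7 Background Knowledge and the Size of Multiplets

So far I have assumed that symmetry is the only obstacle to a reaction. The assumption matters: conservation of energy excludes decays such as $p\to p+c\pi$, and these are the reactions that reveal periods. Schulte represents such knowledge by a set $K$ of reactions not excluded on other grounds. The stream then lists $W\cap K$, and the task is to identify this set.

**Theorem 5**

1. *Let $K$ be any set of reactions and $D$ a positive integer. Consider the symmetry theories, with or without hidden particles, whose observable multiplets have dimension at most $D$. Some method reliably identifies the corresponding sets $W\cap K$, with a mind change bound below $\omega^{nD^2+1}$.*
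2. *For $n\ge3$ there is a set $K$ of collisions such that, without a bound on the dimensions, no method reliably identifies the sets $W\cap K$.*

Additive theories have $D=1$. Thus reliability under arbitrary background knowledge extends to every fixed multiplet size, and the bound on the size cannot in general be dropped. I do not claim that the ordinal in part 1 is optimal.

## 8 Conclusion

Reliable inference of conservation laws does not depend on additivity. Compact symmetry suffices if all allowed decays and collisions are observed, or if the multiplets have bounded size. In the first case we know the exact mind change bound, and the closest fit remains the unique fastest steady policy. Two features of the additive analysis change: hidden particles become dispensable, and steadiness sometimes requires suspending judgment.

I have not determined the optimal bound when the group is known to be connected. Nor have I shown that $\delta^*$ itself is computable. The computable method of Theorem 3 has the same mind change bound, but may converge later.

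## 9 Proofs

### 9.1 Three lemmas

Replacing a group by its image in the product of the unitary groups of its multiplets, we may assume that it is a compact Lie group. I use Schur's lemma, complete reducibility, and the following standard fact (Bröcker and tom Dieck [1985], Ch. III.4). If $U$ is a faithful representation of a compact Lie group, every irreducible representation occurs in a tensor product of copies of $U$ and $U^*$. An *invariant* is a nonzero fixed vector.

**Lemma 6** *Let $H,U_1,\dots,U_k$ be nonzero finite-dimensional representations of a compact Lie group $G$, and let $N$ be the common kernel of the $U_j$.*

1. *$H$ has an $N$-invariant if and only if the tensor product of $H$ with some copies of the $U_j$ and their duals has a $G$-invariant.*
2. *If the centre of $G$ acts trivially on each $U_j$, then some positive tensor power of each $U_j$ has a $G$-invariant, and the duals may be omitted in part 1.*

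**Proof.** Part 1. Since $N$ acts trivially on the added factors, a $G$-invariant of the product yields an $N$-invariant of $H$. Conversely, the $N$-fixed vectors of $H$ form a representation of $G/N$, and $\bigoplus_jU_j$ is faithful for $G/N$. Take an irreducible constituent of the fixed space. Its dual occurs in a product of the $U_j$ and their duals, and pairing the two gives a $G$-invariant.

Part 2. Let $\chi=\det U_j$. Its differential $d\chi$ is invariant under conjugation. Hence $d\chi(X)=d\chi(\bar X)$, where $\bar X$ is the average of the conjugates of the Lie algebra element $X$. The elements $\exp(t\bar X)$ are central, so $d\chi(\bar X)=0$. Thus $d\chi=0$, and $\chi$ has finite order $o$.

Let $d=\dim U_j$. The trivial representation $\chi^o$ occurs in $U_j^{\otimes do}$. Also
$$U_j^*\cong\Lambda^{d-1}U_j\otimes\chi^{o-1},$$
so $U_j^*$ embeds in a tensor power of $U_j$. $\square$

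For the next lemma, let $N$ be a compact group, and let $X_1,\dots,X_n$ be finite nonempty sets of isomorphism classes of irreducible representations of $N$. A *labelling* of a process assigns a member of $X_i$ to each occurrence of $p_i$. It is *good* if there is a nonzero $N$-map from the tensor product of the reagents' labels to that of the products' labels.

**Lemma 7** *Suppose that a group of automorphisms of $N$ permutes each $X_i$ transitively. Then some symmetry theory allows exactly the processes that have a good labelling. If $N$ is abelian, its multiplets can be taken to have dimensions $|X_i|$.*

**Proof.** Let $\Gamma$ be the finite permutation group that the automorphisms induce on $\bigcup_iX_i$. It sends good labellings to good labellings. Fix a representation $U_x$ in each class $x$. Let $G=N^\Gamma\rtimes\Gamma$, where $\Gamma$ permutes the coordinates by left translation, and put
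$$V_i=\bigoplus_{x\in X_i}\ \bigotimes_{\gamma\in\Gamma}U_{\gamma^{-1}x}.$$
The copy of $N$ indexed by $\gamma$ acts on the tensor factor indexed by $\gamma$. An element $\eta\in\Gamma$ sends summand $x$ to summand $\eta x$ by moving the factor in position $\gamma$ to position $\eta\gamma$.

The summands are irreducible and pairwise non-isomorphic for $N^\Gamma$, and $\Gamma$ permutes them transitively. So $V_i$ is irreducible for $G$. If $N$ is abelian, each summand has dimension 1.

The space $H(r)$ is a direct sum of blocks indexed by the labellings of $r$. If it has a $G$-invariant, some block has an $N^\Gamma$-invariant. The tensor factor at $\gamma=1$ then shows that this labelling is good.

Conversely, suppose that good labellings exist, and choose a nonzero $N$-map $\varphi_\lambda$ for each good $\lambda$. Then
$$\sum_{\lambda\text{ good}}\ \bigotimes_{\gamma\in\Gamma}\varphi_{\gamma^{-1}\lambda}$$
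is fixed by $N^\Gamma$ and by $\Gamma$. It is nonzero because its terms lie in different blocks. $\square$

I often apply Lemma 7 with $N$ the dual of a finitely generated abelian group $A$. Labels are then elements of $A$, and a labelling is good exactly when the labels on the two sides have equal sums.

Finally, consider a finite set of objects, each with a *height* in $\{0,\dots,d\}$. Its *weight* is
$$\omega^d k_d+\cdots+\omega k_1+k_0<\omega^{d+1},$$
where $k_j$ counts the objects of height $j$. The next lemma is the usual multiset ordering (Dershowitz and Manna [1979]).

**Lemma 8** *If at least one object is removed, and each of finitely many added objects is lower than some removed object, then the weight falls.*

**Proof.** The coefficient at the greatest removed height falls, and all higher coefficients are unchanged. $\square$

### 9.2 Proof of Proposition 1

Fix a theory for $W$.

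Part 1. Write $r=(p_i+a\to b)$. Since $(p_i\to p_i)+u$ is allowed, there is a nonzero $G$-map $V_i\otimes H(u)^*\to V_i$. It is onto because $V_i$ is irreducible. Since $r$ is allowed, there is a nonzero $G$-map $V_i\to H(a\to b)$. The composite is nonzero and gives an invariant of $H(r+u)$. The process $r+u$ belongs to $K_m$, and hence to $W$.

Part 2. The centre of $G$ acts on $V_i$ by a character $\chi_i$. It acts on $H(a\to b)$ by $\prod_i\chi_i^{b_i-a_i}$, which must be trivial if $a\to b$ is allowed. A positive multiple of the net vector of $u$ is an integer combination of allowed net vectors. So the centre acts trivially on $H(tu)$ for some $t>0$. By Lemma 6, a further multiple of $u$ is allowed. Tensoring with the identity of $V_i$, for each $i$, shows that this multiple is a period.

Part 3. For a rational subspace $S$, let $K_m(S)$ be the set of reactions with net vector in $S$. A **cell** is a parametrized family
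$$r(x)=r_0+x_1u_1+\cdots+x_ku_k\qquad(x\in\mathbb N^k)$$
contained in $K_m(S)$, where the *directions* $u_j$ are nonzero processes.

I claim that finitely many cells cover $K_m(S)$, and that for finite $m$ we can take $k\le\dim S$. The set $K_m(S)$ consists of the integer points of finitely many rational polyhedra in the nonnegative orthant. For $m=\infty$, use one polyhedron for each condition $a_i\ge1$. For finite $m$, use one for each reagent vector $a$. In the latter case the recession cone consists of processes without reagents and has dimension at most $\dim S$.

Write each polyhedron as a polytope plus its recession cone, and triangulate the cone using integer generators. From an integer point, subtract the integer parts of its coefficients along the generators of a simplicial cone. The remainder is an integer point in a fixed bounded part of the polyhedron. There are finitely many such remainders, which proves the claim.

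Now let $S$ be the span of $W$. By part 2, we may split the cells into residue classes so that all directions are periods of $W$. Fix this cover. By part 1, in each cell the set
$$I(W)=\{x\in\mathbb N^k:r(x)\in W\}$$
is closed upward. By Dickson's lemma it has finitely many minimal elements. Let $B$ consist of the reactions at these minimal elements, together with all reactions $(p_i\to p_i)+u_j$, over all cells. Any world containing $B$ has the $u_j$ as periods, and so contains $W$ by part 1.

Part 4. Given theories $(G,V_i)$ and $(G',V_i')$, let $G\times G'$ act on $V_i\otimes V_i'$. These representations are irreducible. The fixed space of $H(r)\otimes H'(r)$ is the tensor product of the two fixed spaces. $\square$

### 9.3 Proof of Proposition 2

Let $N$ be the common kernel of the hidden multiplets. By Lemma 6, a reaction $r$ is allowed with hidden particles exactly when $H(r)$ has an $N$-invariant. Let $X_i$ be the set of irreducible constituents of $V_i$ restricted to $N$. Then $H(r)$ has an $N$-invariant exactly when $r$ has a good labelling.

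The group $G$ acts on its normal subgroup $N$ by conjugation and permutes the $N$-isotypic components of $V_i$. It does so transitively because $V_i$ is irreducible. Now apply Lemma 7. $\square$

### 9.4 Proof of Theorem 3

By Proposition 2 we may ignore hidden particles. For $1\le\rho\le n$, put $d(\rho)=\rho$ if $m$ is finite and $d(\rho)=n$ if $m=\infty$. Define
$$\theta_{n+1}=0,\qquad \theta_\rho=\theta_{\rho+1}+\omega^{d(\rho)+1}.$$
Then $\theta_1=\alpha(n,m)$. The *trivial world* consists of the reactions $a\to a$. It is realized by $U(1)^n$, is contained in every world, and is the only world with span zero.

**Step 1: Worlds with a fixed span.** Fix a world $W_0$ whose span $S$ has dimension $\rho\ge1$, and take the cover by cells constructed for $W_0$ in Section 9.2. Let $W\supseteq W_0$ be any world with span $S$, and fix a theory for $W$. The directions of the cells are periods of $W$, so each $I(W)$ is closed upward.

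Consider one cell. A **flat** is a set $x+\mathbb N^F\subseteq\mathbb N^k$, where $F\subseteq\{1,\dots,k\}$ and $x$ vanishes on $F$. It is *forbidden* if it misses $I(W)$. If one flat is properly contained in another, its set $F$ is strictly smaller. So every forbidden flat lies in a maximal one.

There are finitely many maximal forbidden flats. Indeed, let $M$ bound the coordinates of the minimal elements of $I(W)$. If a forbidden flat has $x_j\ge M$ for some $j\notin F$, we can set $x_j=0$ and add $j$ to $F$, and the flat stays forbidden.

Let $N_F$ be the common kernel of the representations $H(u_j)$ for $j\in F$. The centre acts trivially on these, since the $u_j$ are periods. Lemma 6 therefore gives
$$r(y)\notin W\text{ for all }y\in x+\mathbb N^F
\iff H(r(x))\text{ has no }N_F\text{-invariant}. \tag{$*$}$$
This holds for every $x\in\mathbb N^k$.

For finite $m$, let the height of a flat be $|F|$, which is at most $\rho$. For $m=\infty$, let it be $|J(F)|\le n$, where $J(F)$ is the set of particle types occurring in the $u_j$ with $j\in F$.

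*Claim: a maximal forbidden flat is lower than every flat that properly contains it.*

This is clear for finite $m$. For $m=\infty$ it suffices to show that, for a maximal forbidden flat $x+\mathbb N^F$, the set $F$ contains every $l$ such that $u_l$ involves only types in $J(F)$.

If a tensor product of operators is the identity, each factor is scalar. Hence $N_F$ acts by scalars on $V_i$ for each type $p_i$ in $J(F)$. Choose a type $p_i$ occurring in $u_l$. Each element of $N_F$ acts by the same scalar on $H(u_l)$ and on $H((p_i\to p_i)+u_l)$. The latter space has an invariant, so the scalar is 1. Thus $N_{F\cup\{l\}}=N_F$.

By $(*)$, the set $x+\mathbb N^{F\cup\{l\}}$ misses $I(W)$. Since the complement of $I(W)$ is closed downward, this remains true on setting $x_l=0$. Maximality gives $l\in F$, proving the claim.

Let $\Phi(W)<\omega^{d(\rho)+1}$ be the weight of the set of maximal forbidden flats, taken over all cells. Suppose that $W\subsetneq W'$ and that $W'$ also has span $S$. Some maximal forbidden flat of $W$ is no longer forbidden for $W'$, and so is removed. Each new maximal forbidden flat of $W'$ lies properly in one of $W$. That larger flat has been removed, and by the claim applied to $W'$ it is higher. Lemma 8 gives $\Phi(W')<\Phi(W)$.

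**Step 2: The upper bound.** In an increasing sequence of worlds the span eventually stabilizes. By Step 1, the sequence then stabilizes too. So we may define
$$\operatorname{rk}(W)=\sup\{\operatorname{rk}(W')+1:W'\supsetneq W\}.$$

I show by downward induction on $\rho$ that a world $W_0$ whose span has dimension $\rho\ge1$ has rank below $\theta_\rho$. Worlds with larger span have rank below $\theta_{\rho+1}$. Induction on $\Phi(W)$ then gives
$$\operatorname{rk}(W)\le\theta_{\rho+1}+\Phi(W)<\theta_\rho$$
for all $W\supseteq W_0$ with the same span, including $W_0$.

It follows that every world, including the trivial one, has rank at most $\theta_1$. If a method conjectures only closest fits, its successive distinct conjectures increase strictly. Attach $\theta_1$ to the evidence before its first conjecture, and thereafter the rank of its latest conjecture. This shows that every such method has mind change bound $\theta_1$.

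**Step 3: The lower bound.** Let $L\subset L'\subseteq(2\mathbb Z)^n$ be lattices with $[L':L]=2$. Let $J\subseteq\{1,\dots,n\}$, and choose a positive even integer $\tau_j$ for each $j\in J$. For a process $a\to b$ write $v=b-a$ and $s=a+b$. I first construct a theory, with multiplets of dimension at most 2, that allows the process exactly when
$$v\in L,\quad\text{or}\quad v\in L'\text{ and }s_j\ge\tau_j\text{ for some }j\in J. \tag{$**$}$$

Let $\Lambda\subseteq\mathbb Z^n\times\mathbb Z^n$ consist of the pairs
$$\Big(v,\ \sum_{j\in J}z_j\tau_jp_j\Big)\qquad(v\in L',\ z_j\in\mathbb Z)$$
for which $\sum_jz_j$ is even if $v\in L$ and odd otherwise. This is a subgroup, and it is preserved by the involution $(v,t)\mapsto(v,-t)$. Apply Lemma 7 to $A=\mathbb Z^{2n}/\Lambda$ with this involution, taking $X_i$ to be the image of $\{(p_i,p_i),(p_i,-p_i)\}$.

The possible differences between the label sums of $a\to b$ are the pairs $(v,t)$ with $|t_i|\le s_i$ and $t_i\equiv s_i\pmod 2$ for all $i$. Such a pair can lie in $\Lambda$ only if $v\in L'$, and then all $s_i$ are even. If $v\in L$, take $t=0$. If $v\in L'\setminus L$, some $z_j$ must be nonzero, which requires $s_j\ge\tau_j$. Conversely, if $s_j\ge\tau_j$, take $t=\tau_jp_j$. This proves $(**)$.

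Now let $1\le d\le n$, and let $\sigma$ be a $d$-tuple of positive even integers. A tuple $(s_1,\dots,s_d)$ of even integers is lexicographically at least $\sigma$ if and only if, for every $i\le d$,
$$s_i\ge\sigma_i\quad\text{or}\quad s_j\ge\sigma_j+2\text{ for some }j<i.$$
Intersect $d$ theories of the form $(**)$, as in the proof of Proposition 1, part 4. We obtain a theory with multiplets of dimension at most $2^d$ whose condition is
$$v\in L,\quad\text{or}\quad v\in L'\text{ and }(s_1,\dots,s_d)\ge_{\rm lex}\sigma .$$

For $1\le\rho\le n$ and $k\ge1$, put
$$L_{\rho,k}=(2\mathbb Z)^{\rho-1}\times2^k\mathbb Z\times\{0\}^{n-\rho}.$$
Let $W(\rho,k,\sigma)$ be the world just constructed, with $L'=L_{\rho,k}$, $L=L_{\rho,k+1}$ and $d=d(\rho)$. Let $\sigma$ range over the values of $(s_1,\dots,s_d)$ on the following reactions, all of which have net vector in $L'\setminus L$.

- For finite $m$, take the decays $p_1\to p_1+v$, where $v\in L'\setminus L$ has its first $\rho$ coordinates positive.
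- For $m=\infty$, take the reactions $c\to c+2^kp_\rho$, where all coordinates of $c$ are positive.

In each case $\sigma$ ranges over a product of $d$ infinite arithmetic progressions, which has lexicographic order type $\omega^d$. The reaction that supplies $\sigma$ belongs to $W(\rho,k,\sigma)$. It does not belong to $W(\rho,k,\sigma')$ for $\sigma'>_{\rm lex}\sigma$, nor to any world whose net vectors lie in $L_{\rho,k+1}$.

Order these worlds first by decreasing $\rho$, then by increasing $k$, and then by increasing $\sigma$. They form a strictly decreasing chain of order type
$$\omega^{d(n)+1}+\cdots+\omega^{d(1)+1}=\theta_1 .$$
Appending the trivial world gives a strictly decreasing chain $(W_\beta)_{\beta\le\theta_1}$.

Consider a method with a mind change bound that succeeds on all these worlds. I claim that whenever it conjectures $W_\beta$ on evidence contained in $W_\beta$, the attached ordinal is at least $\beta$. For each $\gamma<\beta$, the evidence extends to a stream for $W_\gamma$. On this stream the method later conjectures $W_\gamma$, and by induction the ordinal is then at least $\gamma$. A mind change has intervened, so the earlier ordinal exceeds $\gamma$. This proves the claim. Applying it on a stream for the trivial world proves part 2.

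**Step 4: Uniqueness.** The method $\delta^*$ is reliable by Proposition 1 and has bound $\theta_1$ by Step 2. It is steady, because a closest fit remains the closest fit for as long as it contains the evidence.

Suppose that a reliable and steady method $\delta$ conjectures $W$ on evidence $e$. If $W$ is not the closest fit, there is a world $W'$ containing $e$ such that $W\cap W'\subsetneq W$. The intersection is a world. On a stream for it that extends $e$, steadiness makes $\delta$ keep $W$ forever, which contradicts reliability.

So whenever $\delta$ makes a conjecture, $\delta^*$ makes the same one. Hence $\delta^*$ never converges later. If the methods differ on $e$, then $\delta$ suspends judgment where $\delta^*$ conjectures some $W$. On a stream for $W$ extending $e$, the method $\delta^*$ converges strictly earlier. This proves part 3.

**Step 5: Computability.** I use two classical results. Every compact matrix group is the zero set of real polynomials in the real and imaginary parts of the matrix entries (Onishchik and Vinberg [1990], Ch. 3.4). By summing squares, one polynomial suffices. The first-order theory of the real field with algebraic constants is decidable, and every satisfiable formula of it has a solution in real algebraic numbers (Tarski [1951]).

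A *certificate* consists of the following finite data:

- a rational subspace $S$ and a finite cover of $K_m(S)$ by cells;
- for each cell, an upward closed set $I$, given by its minimal elements;
- dimensions $d_1,\dots,d_n$, and a polynomial with real algebraic coefficients, whose zero set in $\prod_iU(d_i)$ I call $G$.

Form $B$ from the cells and the minimal elements as in Section 9.2. The data must satisfy these conditions:

(a) $G$ is a subgroup that acts irreducibly on each $\mathbb C^{d_i}$.

(b) $G$ contains the torus $T_S$ of scalar tuples $z\in U(1)^n$ such that $\prod_iz_i^{v_i}=1$ for all $v$ in a basis of $S\cap\mathbb Z^n$.

(c) $G$ allows every member of $B$.

(d) In each cell, for each maximal flat $x+\mathbb N^F$ missing $I$, the space $H(r(x))$ has no $N_F$-invariant.

Conditions (a)–(d) are first-order statements about the coefficients of the polynomial. Whether given cells cover $K_m(S)$ is decidable in Presburger arithmetic. So the certificates can be effectively enumerated.

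By (b) and (d), a certified group allows no reactions other than those described by the sets $I$. By Proposition 1, part 1, every world containing $B$ contains all of those. Together with (c), this shows that the world of $G$ is the closest fit to $B$.

Every world $W$ has a certificate. Take its span $S$, and the cells and sets $I(W)$ of Section 9.2. Replace a unitary matrix group for $W$ by its product with $T_S$. This leaves $W$ unchanged, since $T_S$ acts trivially on $H(r)$ for all $r\in W$. Conditions (a)–(c) now hold, and (d) holds by $(*)$. Since real coefficients satisfy the conditions, so do some algebraic coefficients.

The method proceeds as follows at stage $t$. If it holds a group that allows all the evidence, it keeps that group. Otherwise it searches the first $t$ certificates for one whose set $B$ has been observed and whose group allows all the evidence. It conjectures the first such group, and suspends judgment if there is none. All these tests are decidable.

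The method is steady and conjectures only closest fits, so it has bound $\theta_1$. On a stream for $W$, a certificate for $W$ is eventually enumerated and its set $B$ is eventually observed. From then on the method always conjectures the closest fit, which is $W$. This proves part 1. $\square$

### 9.5 Proof of Proposition 4

Let $\ell$ be an odd prime. Let $A$ be the additive group of polynomials in $t$ of degree at most 2 over $\mathbb F_\ell$, with the translations $t\mapsto t+s$ as automorphisms. Apply Lemma 7 to the orbits
$$X_p=\{(t+s)^2:s\in\mathbb F_\ell\},\qquad X_q=\{2(t+s)^2:s\in\mathbb F_\ell\},\qquad X_\pi=\{2\},$$
giving any other particles the label 0. Call the resulting theory $T_\ell$.

The equation
$$(t+s)^2+(t+s')^2=2(t+s'')^2+2k$$
holds exactly when $s=s''+y$, $s'=s''-y$ and $k=y^2$ for some $y\in\mathbb F_\ell$. So $T_\ell$ allows $p+p\to q+k\pi$ exactly when $k$ is a square modulo $\ell$. Similarly, it allows $p\to p+c\pi$ exactly when $\ell$ divides $c$.

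Every $T_\ell$ allows the given evidence. A closest fit would have $\pi$ in its span, so by Proposition 1 it would contain $p\to p+c\pi$ for some $c>0$. Every $T_\ell$ would then allow this decay, and $c$ would be divisible by every odd prime. Hence there is no closest fit. The last assertion follows from Step 4. $\square$

### 9.6 Proof of Theorem 5

Part 1. I use the theorem of Montgomery and Zippin ([1942]): a closed subgroup $N$ of a compact Lie group has a neighbourhood such that every closed subgroup contained in it is conjugate to a subgroup of $N$. I also use the compactness of the space of closed subgroups in the Hausdorff metric. Combining these two facts is a standard technique; see tom Dieck ([1979]).

Consider the closed subgroups $N$ of the finitely many groups $\prod_iU(d_i)$ with all $d_i\le D$. Say that $N$ allows $r$ if $H(r)$ has an $N$-invariant, without requiring irreducibility. As in Section 9.3, each theory under consideration allows the same reactions as some such $N$.

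For a set $R$ of reactions, let $Y(R)$ be the family of these subgroups that allow all of $R$. It is closed under conjugation and under passing to closed subgroups. It is also closed under Hausdorff limits, because unit fixed vectors have a convergent subsequence whose limit is fixed by the limiting group. So $Y(R)$ is compact. By the theorem of Montgomery and Zippin, it has finitely many maximal members up to conjugacy, and each member lies in a maximal one.

Take as objects the conjugacy classes of open subgroups of maximal members, with dimension as height. There are finitely many, because a compact Lie group has finitely many components. Let $\Psi(R)<\omega^{nD^2+1}$ be their weight.

Suppose that $Y(R')\subsetneq Y(R)$. Then some maximal member of $Y(R)$ is removed. A new object is represented by an open subgroup of a maximal member $M'$ of $Y(R')$, and $M'$ lies in a maximal member $M$ of $Y(R)$. If the dimensions were equal, the subgroup would be open in $M$ and the object would not be new. Hence $\dim M'<\dim M$, and $M$ has been removed by the maximality of $M'$. Lemma 8 gives $\Psi(R')<\Psi(R)$.

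Call the sets $W\cap K$ under consideration *targets*. Given a target $R$, choose a finite $B\subseteq R$ that minimizes $\Psi(B)$. Adding a member of $R$ to $B$ cannot shrink $Y(B)$, so $Y(B)=Y(R)$. Thus every target containing $B$ contains $R$. The method that conjectures the least target containing the evidence, when there is one, is therefore reliable.

Its successive distinct conjectures increase strictly. If $R\subsetneq R'$ are targets, a group for $R$ belongs to $Y(R)$ but not to $Y(R')$, so $\Psi(R')<\Psi(R)$. The method therefore has bound $\Psi(\emptyset)<\omega^{nD^2+1}$.

Part 2. Let $K=\{p+p\to q+k\pi:k\in\mathbb N\}$. The trivial group allows all of $K$. Given $j\ge1$, Dirichlet's theorem supplies a prime $\ell\equiv1\pmod{8\cdot j!}$. By quadratic reciprocity, $0,1,\dots,j$ are squares modulo $\ell$. So every finite subset of $K$ is allowed by some $T_\ell$, although no $T_\ell$ allows all of $K$.

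Now diagonalize in the manner of Gold ([1967]) against a supposedly reliable method. In round $k=0,1,\dots$, present $p+p\to q+k\pi$. Choose a theory $T_\ell$ that allows the evidence so far, and list the members of $K$ that it allows until the method conjectures that set. Reliability ensures that the round ends. The resulting stream lists exactly $K$, yet the method conjectures a proper subset of $K$ infinitely often. This contradicts reliability. $\square$
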